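\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\PD}{\mathbb P}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}

\title{One Extra Row and Column Make SPDNet Universal:\\
Projected Flows and a Sharp Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

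\begin{abstract}
We settle the universal approximation problem for SPDNet, the standard deep
architecture for symmetric positive definite matrices, which alternates
congruences with eigenvalue rectification. For $n\times n$ inputs and scalar
outputs, it is universal if and only if hidden matrices of size $n+1$ are
allowed. The threshold is the same in the uniform norm, in every $L^p$ norm, and
for classification. At any size $m>n$, SPDNets reproduce all ReLU networks of
width $m(m+1)/2-1$ to arbitrary accuracy, with a constant factor in depth. At
size at most $n$, which includes the usual dimension-reducing design, the $L^p$
norm of a network on a small ball is controlled by its norm on a surrounding
annulus, whatever the depth and the weights. We also interpret
SPDNet as a splitting scheme for a projected flow on the space of symmetric
matrices.
\end{abstract}

\section{Introduction}
Covariance matrices are a basic data type in brain signal analysis, radar, and
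computer vision. The standard deep architecture for them is SPDNet
\cite{huang}. It alternates congruences $Z\mapsto WZW^\top$ (BiMap layers) with
a rectification of the eigenvalues (ReEig layers), and ends with a matrix
logarithm and an affine readout. Every hidden state is symmetric positive
definite (SPD). These layers are very constrained. A congruence has $m^2$
parameters but acts on a space of dimension $m(m+1)/2$, there is no additive
bias, and the activation leaves all eigenvectors unchanged. To our knowledge,
it has remained open whether such networks are universal approximators.

For fully connected ReLU networks from a cube in $\R^N$ to $\R^k$, the
corresponding question is well understood. Width $N+k$ suffices for uniform
approximation and width $N$ does not \cite{hanin}. In $L^p$, the minimum width
is $\max\{N,k,2\}$ \cite{kim}, so no lifting of the input is needed when
$N\ge\max\{k,2\}$. General activations \cite{kidger} and optimal rates at fixed
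width \cite{yarotsky} have also been treated.

For SPD inputs, the available positive results concern other models. One may
apply an ordinary network to the matrix logarithm \cite{kratsios}, or use a
wide layer of horospherical neurons \cite{sonoda}. In neither case do BiMap and
ReEig layers perform the approximation. The closest work on these layers is by
Oswald and Massart \cite{oswald}, who showed that the customary
semi-orthogonality constraint on the weights can collapse the stack to a single
layer. This does not determine what the architecture can do when the constraint
is removed, or when it is bypassed by Riemannian batch normalization
\cite{brooks}.

Our approach is related to the continuous-depth theory of plain networks. Chen, He,
and Tai \cite{chen}, building on \cite{potts}, consider flows on a Hilbert space
with a \emph{separation structure}: the vector field is the sum of a linear term
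and a nonlinear term. Splitting the two terms produces a plain network whose
activation is the implicit step, and approximation properties pass from the flow
to the network. Related splitting arguments appear in \cite{duan}. The theorems
of \cite{chen} use pointwise activations and arbitrary channel mixing, so they
do not cover SPDNet. The underlying idea does apply, because ReEig is exactly
the implicit step for a convex constraint on symmetric matrices.

In this work, we determine when SPDNet is universal.
Let the inputs be $n\times n$ and the hidden matrices at most $m\times m$.
\begin{itemize}
\item If $m\ge n+1$, every ReLU network of width $m(m+1)/2-1$ and depth $L$ is a
uniform limit of SPDNets of depth $O(L)$ (Theorem~\ref{thm:sim}). Universality
and approximation rates follow.
\item If $m\le n$, no choice of depth and weights approximates a bump function,
even in $L^1$ (Theorem~\ref{thm:obstruction}). Thus removing the orthogonality
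constraint is not enough, and the $L^p$ theory differs from that of ordinary
networks.
\end{itemize}
The first result rests on the fact that projecting a flow can greatly enlarge
the Lie algebra it generates. This effect is known in quantum control
\cite{burgarth}, and Lie brackets are a familiar tool for neural ODEs
\cite{cuchiero}. The second result combines a degree argument with the length
bound for self-contracted curves \cite{manselli,daniilidis}.

Section~\ref{sec:model} introduces the networks and the flow.
Sections~\ref{sec:positive} and~\ref{sec:negative} prove the two main theorems.
Section~\ref{sec:app1} derives the minimum matrix size and a rate, and
Section~\ref{sec:app2} treats classification. Section~\ref{sec:conclusions}
discusses limitations and open questions.

\section{SPD networks and projected flows}\label{sec:model}
This section fixes the model, relates it to a flow, and records the results on
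ReLU networks that we use.

\subsection{The network model}
Let $\Sym_m$ be the space of real symmetric $m\times m$ matrices with the
Frobenius inner product and norm $|\cdot|$. Its dimension is $N_m=m(m+1)/2$, and
we write $N=N_n$. The SPD matrices form the open cone $\PD_m$. The symbol
$\succeq$ denotes the Loewner order and $\oplus$ the block diagonal sum. For
$H=U\operatorname{diag}(\lambda_i)U^\top$ with $U$ orthogonal, set
\[
H_+=U\operatorname{diag}(\max\{\lambda_i,0\})U^\top,\qquad
\sigma(H)=U\operatorname{diag}(\max\{\lambda_i,1\})U^\top=I+(H-I)_+ .
\]
The map $H\mapsto H_+$ is the nearest-point projection onto the positive
semidefinite cone, and is therefore $1$-Lipschitz.

\begin{definition}
An {\bf SPDNet} of depth $L$ and size $m$ is a map $f:\PD_n\to\R^k$ of the form
\begin{equation}\label{eq:net}
\begin{cases}
Z^0=X,\\
Z^\ell=\sigma\bigl(W_\ell Z^{\ell-1}W_\ell^\top\bigr),\qquad \ell=1,\dots,L,\\
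f(X)=\mathcal R\bigl(\log(W_{L+1}Z^LW_{L+1}^\top)\bigr).
\end{cases}
\end{equation}
Here $W_\ell\in\R^{m_\ell\times m_{\ell-1}}$, with $m_0=n$ and $m_\ell\le m$ for
$\ell\ge1$. The matrix $W_{L+1}$ has full row rank, and $\mathcal R$ is affine.
\end{definition}

\begin{remark}
Any positive rectification thresholds, even layer-dependent ones, give the same
class after rescaling the weights. At inference time, the batch normalization of
\cite{brooks} is a congruence and is absorbed into $W_\ell$. If instead
$W_\ell W_\ell^\top=I$ for all $\ell$ in \eqref{eq:net}, then $Z\succeq I$
implies $W_\ell ZW_\ell^\top\succeq I$, so every rectification after the first
is inactive. This is the collapse studied in \cite{oswald}.
\end{remark}

\subsection{Time discretization of a projected flow recovers SPDNet}
Let $\mathcal N(Z)$ be the normal cone of the convex set $\{Z\succeq I\}$ in
$\Sym_m$. The differential inclusion
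\begin{equation}\label{eq:flow}
\frac{\mathrm dZ}{\mathrm dt}\in A_tZ+ZA_t^\top-\mathcal N(Z)
\end{equation}
has the separation structure of \cite{chen}, with a set-valued nonlinear term.
Solve the linear part exactly and treat the nonlinear part implicitly:
\[
Z^{\ell-\frac12}=e^{\Delta tA_\ell}Z^{\ell-1}e^{\Delta tA_\ell^\top},\qquad
Z^\ell+\Delta t\,\mathcal N(Z^\ell)\ni Z^{\ell-\frac12}.
\]
The second relation says that $Z^\ell$ is the projection of $Z^{\ell-1/2}$ onto
$\{Z\succeq I\}$, that is, $Z^\ell=\sigma(Z^{\ell-1/2})$. We obtain
\eqref{eq:net} with $W_\ell=e^{\Delta tA_\ell}$. This is a form of Moreau's
catching-up scheme \cite{moreau}.

Our proofs need no solution theory for \eqref{eq:flow}. They use the two
behaviors that it illustrates. Data lying on the boundary of the constraint can
slide along it without loss of information, as in Section~\ref{sec:positive}.
Data filling an open set are merged when the boundary sweeps over them, as in
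Section~\ref{sec:negative}.

\subsection{Known results for ReLU networks}\label{sec:known}
A ReLU network of width $w$ and depth $L$ has $L$ hidden layers of at most $w$
neurons and an affine output layer. On a cube in $\R^N$, the following hold.
\begin{itemize}
\item[(R1)] Networks of width $N+k$ are uniformly dense in the continuous
$\R^k$-valued functions \cite{hanin}.
\item[(R2)] Networks of width $\max\{N,k,2\}$ are dense in the $\R^k$-valued
$L^p$ functions for $1\le p<\infty$ \cite{kim}.
\item[(R3)] Networks of width $2N+10$ and depth $L$ approximate every scalar
$1$-Lipschitz function with uniform error at most $CL^{-2/N}$, where $C$ depends
only on the cube \cite{yarotsky}.
\end{itemize}

\section{Universal approximation properties of SPD networks}\label{sec:positive}
Our first main theorem shows that, once the size exceeds $n$, all but one of the
independent entries of the hidden matrix can serve as ordinary neurons.

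\begin{theorem}\label{thm:sim}
Let $m\ge n+1$ and $w=N_m-1$. There is a constant $C_m$, depending only on $m$,
with the following property. For every ReLU network $g:\Sym_n\to\R^k$ of width
$w$ and depth $L\ge1$, every compact $K\subset\PD_n$, and every $\varepsilon>0$,
there is an SPDNet $f$ of size $m$ and depth at most $C_mL$ such that
\[
\sup_{X\in K}|f(X)-g(X)|\le\varepsilon .
\]
\end{theorem}

The proof uses four lemmas. Call a map $H\mapsto QHQ^\top+B$, with
$Q\in\SO(m)$ and $B\in\Sym_m$, a \emph{motion}. Let $\mathcal S_j$ be the
closure, under locally uniform convergence on $\Sym_m$, of the compositions of
motions and at most $j$ copies of $H\mapsto H_+$. All these maps are
$1$-Lipschitz, so $\mathcal S_i\circ\mathcal S_j\subset\mathcal S_{i+j}$. Since
$H\mapsto H_+$ is positively homogeneous,
\begin{equation}\label{eq:scale}
\Psi\in\mathcal S_j,\ c>0\quad\Longrightarrow\quad
c\,\Psi(\cdot/c)\in\mathcal S_j .
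\end{equation}

The first lemma realizes these maps by working at small amplitude, a device
also used in \cite{kidger}. The spare row supplies the missing additive bias.

\begin{lemma}\label{lem:zoom}
Let $m\ge n+1$, $\Psi\in\mathcal S_j$, and let $\mathcal A:\Sym_m\to\R^k$ be
affine. On every compact $K\subset\PD_n$, the map
$X\mapsto\mathcal A(\Psi(X\oplus0))$ is a uniform limit of SPDNets of size $m$
and depth at most $j+n+2$.
\end{lemma}

\begin{proof}
Choose $c>0$ with $c^2X\succeq I$ on $K$. The weight
$W_1=c\,(I_n,0)^\top$ gives $Z^1=c^2X\oplus I_{m-n}$. For $i\le n$ and $t>0$,
put $W=(I_n\oplus0)+te_ie_m^\top$. If $Y\succeq I_n$, then
\[
\sigma\bigl(W(Y\oplus I)W^\top\bigr)
=\sigma\bigl((Y+t^2e_ie_i^\top)\oplus0\bigr)=(Y+t^2e_ie_i^\top)\oplus I .
\]
Apply these layers for $i=1,\dots,n$, followed by the layer with weight
$t^{-1}I_n\oplus I_{m-n}$. We obtain
\[
Z^{n+2}=I+\delta\,(X\oplus0),\qquad \delta=c^2/t^2,
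\]
where $\delta>0$ is as small as we wish.

It suffices to treat a finite composition $\Psi$. Its last motion can be
absorbed into $\mathcal A$, so we may assume that it consists of at most $j$
maps $H\mapsto(QHQ^\top+B)_+$. For such a map, take $W=(I+\frac\delta2B)Q$.
Since $\sigma(I+\delta Y)=I+\delta Y_+$, we have
\[
\sigma\bigl(W(I+\delta H)W^\top\bigr)
=I+\delta\bigl(QHQ^\top+B+O(\delta)\bigr)_+ ,
\]
uniformly for bounded $H$. By induction, the final state is
$Z=I+\delta\Psi(X\oplus0)+O(\delta^2)$. Hence
$\mathcal A(\delta^{-1}\log Z)=\mathcal A(\Psi(X\oplus0))+O(\delta)$ uniformly
on $K$.
\end{proof}

\begin{lemma}\label{lem:half}
For every unit vector $v\in\R^m$, the maps
\[
\Pi_v^+(H)=H+\max\{-v^\top Hv,0\}\,vv^\top,\qquad
\Pi_v(H)=H-(v^\top Hv)\,vv^\top
\]
belong to $\mathcal S_1$.
\end{lemma}

\begin{proof}
Let $P=I-vv^\top$. The map $p_t(H)=(H+tP)_+-tP$ lies in $\mathcal S_1$ and is
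the projection onto $\{Y\succeq-tP\}$. These convex sets increase with $t$ and
lie in the half-space $\{v^\top Yv\ge0\}$. By the Schur complement criterion,
their union contains $\{v^\top Yv>0\}$. The projection onto the half-space is
$\Pi_v^+$, so
\[
|p_t(H)-\Pi_v^+(H)|^2\le|H-p_t(H)|^2-|H-\Pi_v^+(H)|^2\longrightarrow0
\qquad(t\to\infty).
\]
The convergence is locally uniform because the maps are $1$-Lipschitz. Finally,
$\Pi_v(H)=\Pi_v^+(H-tvv^\top)$ whenever $t\ge v^\top Hv$.
\end{proof}

We now confine the state to the hyperplane
\[
V=\{H\in\Sym_m:H_{mm}=0\},\qquad \dim V=w\ge2,
\]
whose orthogonal projector is $\Pi=\Pi_{e_m}$. For $Q\in\SO(m)$ and a
skew-symmetric $\Omega\in\R^{m\times m}$, define linear maps of $V$ by
\[
T_QH=\Pi(QHQ^\top),\qquad L_\Omega H=\Pi(\Omega H+H\Omega^\top).
\]
The equation $\dot H=L_\Omega H$ is the flow \eqref{eq:flow} with the constraint
replaced by $V$, and $T_Q$ is one step of its splitting scheme. Indeed,
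$T_{\exp(h\Omega)}=I+hL_\Omega+O(h^2)$, and therefore
\begin{equation}\label{eq:split}
\lim_{j\to\infty}\bigl(T_{\exp(\Omega/j)}\bigr)^j=e^{L_\Omega}.
\end{equation}
The map $L_\Omega$ is the compression of a skew-adjoint operator, so
$e^{L_\Omega}\in\SO(V)$. Without the projection, these flows would generate a
group of dimension only $m(m-1)/2$. With it, they generate all rotations of $V$.

\begin{lemma}\label{lem:lie}
A closed subgroup of $\SO(V)$ that contains $e^{L_\Omega}$ for every
skew-symmetric $\Omega$ equals $\SO(V)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lie}.
\end{proof}

The next lemma converts this property of the flow into an exact statement about
boundedly many steps of the scheme. Put
\[
\Sigma_j=\{c\,T_{Q_j}\cdots T_{Q_1}: c>0,\ Q_i\in\SO(m)\},\qquad
\Sigma=\bigcup_{j\ge1}\Sigma_j .
\]
The sets $\Sigma_j$ increase because $T_I=I$. Both $\Sigma$ and its closure
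$\overline\Sigma$ are semigroups.

\begin{lemma}\label{lem:linear}
There is $J=J(m)$ such that $\Sigma_J$ contains every $T\in\End(V)$ with
$\det T\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: rotations in the closure.} The set $\overline\Sigma\cap\SO(V)$ is
a nonempty closed subsemigroup of a compact group, and hence a subgroup. By
\eqref{eq:split} and Lemma~\ref{lem:lie}, it equals $\SO(V)$.

\emph{Step 2: contractions.} Given a unit vector $v$, choose $Q\in\SO(m)$ with
$Qv=e_m$. For $H\in V$,
\[
T_{Q^\top}T_QH=\Pi\,\Pi_vH=H-\langle\xi,H\rangle\xi,\qquad
\xi=\Pi(vv^\top),\quad|\xi|^2=1-v_m^4 .
\]
Thus, for each $s\in[0,1]$, the set $\Sigma_2$ contains a map that multiplies one
direction by $s$ and fixes its orthogonal complement. If $\det T\ge0$, both
orthogonal factors in a singular value decomposition of $T$ can be chosen in
$\SO(V)$. Consequently,
\begin{equation}\label{eq:svd}
\text{$T$ is a positive multiple of a product of $w$ elements of $\Sigma_2$ and
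$w+1$ rotations.}
\end{equation}
In particular, $\overline\Sigma\supset\{\det\ge0\}$.

\emph{Step 3: an interior point.} The set $\Sigma_j$ is the image of the
connected analytic manifold $(0,\infty)\times\SO(m)^j$ under a polynomial map.
It is therefore semialgebraic, and its Zariski closure is irreducible. An
increasing chain of irreducible algebraic subsets of $\End(V)$ stabilizes, by
dimension. Here the final member contains $\overline\Sigma$, so it is $\End(V)$.
A semialgebraic set has the same dimension as its Zariski closure
\cite[Section~2.8]{bochnak}. Hence some $\Sigma_j$ contains an open ball of
invertible maps. Products of two elements of this ball form a nonempty open set
$O\subset\Sigma_{2j}\cap\{\det>0\}$.

\emph{Step 4: compactness.} For $R\in\SO(V)$, the open set
$RO^{-1}\subset\{\det>0\}$ meets $\Sigma$ by Step~2. Thus $R\in SO$ for some
invertible $S\in\Sigma$. Finitely many of the open sets $SO$ cover the compact
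group $\SO(V)$, so $\SO(V)\subset\Sigma_{j'}$ for some $j'$. By \eqref{eq:svd},
we may take $J=2w+(w+1)j'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Say that $\psi:V\to V$ has \emph{cost} $j$ if $c\psi=\Psi|_V$ for some $c>0$ and
$\Psi\in\mathcal S_j$. By \eqref{eq:scale}, costs add under composition.
Translations have cost $0$. By Lemmas~\ref{lem:half} and~\ref{lem:linear},
linear maps with nonnegative determinant have cost $J$.

Identify $V$ with $\R^w$ through an orthonormal basis whose first element is
$e_1e_1^\top$. The map $\Pi_{e_1}^+$ preserves $V$ and applies ReLU to the first
coordinate only. Conjugating by a rotation shows that ReLU on any one coordinate
has cost $2J+1$. Hence a layer $z\mapsto\mathrm{ReLU}(Tz+b)$ with $\det T\ge0$
has cost $J'=J+w(2J+1)$.

Pad each hidden layer of $g$ to exactly $w$ neurons. Since $m>n$, we have
$X\oplus0\in V$. Extend the first weight matrix of $g$ to $V$ by letting it read
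the upper left $n\times n$ block. Now go through the hidden layers in order.
Whenever a weight matrix has negative determinant, exchange two of its neurons
and the corresponding columns of the next matrix. This does not change $g$ and
makes all hidden determinants nonnegative. Therefore
$g(X)=\mathcal A(\Psi(X\oplus0))$ with $\Psi\in\mathcal S_{J'L}$ and
$\mathcal A$ affine. Lemma~\ref{lem:zoom} gives the theorem with $C_m=J'+m+1$.
\end{proof}

\begin{remark}\label{rem:orth}
In this construction $W_1$ is a multiple of an isometric embedding, and all
other weights are square. By continuity, the latter may be taken invertible,
with polar decompositions $W=G^{1/2}Q$. The theorem therefore also holds for
(semi-)orthogonal BiMap layers, provided that each is followed by the learned
bias $Z\mapsto G^{1/2}ZG^{1/2}$ of \cite{brooks}.
\end{remark}

\section{An obstruction for SPD networks without lifting}\label{sec:negative}
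We now show that the extra row is necessary. Equip $\PD_n$ with the
affine-invariant Riemannian metric $|H|_X=|X^{-1/2}HX^{-1/2}|$, whose distance is
\[
\dist(X,Y)=|\log(X^{-1/2}YX^{-1/2})| .
\]
Invertible congruences are isometries, and they act transitively. Let $B_r$ and
$S_r$ be the open ball and the sphere of radius $r$ about an arbitrary fixed
center. All $L^p$ norms refer to the Riemannian volume, which is comparable to
Lebesgue measure on compact sets.

\begin{theorem}\label{thm:obstruction}
There are $r_n,c_n>0$, depending only on $n$, such that every SPDNet
$f:\PD_n\to\R^k$ of size at most $n$ satisfies
\begin{equation}\label{eq:obs}
\|f\|_{L^p(B_r)}\le c_n\|f\|_{L^p(B_{5r}\setminus B_r)}
\qquad\text{for all }0<r\le r_n,\ 1\le p\le\infty .
\end{equation}
Consequently, if $f^*\in L^p$ vanishes outside $B_r$, then
\begin{equation}\label{eq:floor}
\|f-f^*\|_{L^p(B_{5r})}\ge\frac{\|f^*\|_{L^p}}{1+c_n}.
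\end{equation}
\end{theorem}

We use the following standard facts; see \cite[Chapters~4 and~6]{bhatia} and
\cite[Chapters~II.2 and~II.10]{bridson}.
\begin{itemize}
\item[(G1)] The Riemannian logarithm $\Log_X$ is a diffeomorphism from $\PD_n$
onto the tangent space at $X$. Moreover,
$\dist(Y,Z)\ge|\Log_XY-\Log_XZ|_X$, with equality when $Z=X$.
\item[(G2)] For constant-speed geodesics $\alpha,\beta$, the function
$t\mapsto\dist(\alpha(t),\beta(t))$ is convex. The point at a given fraction of
a geodesic segment is Loewner monotone in both endpoints.
\item[(G3)] The nearest-point projection $P$ onto a nonempty closed geodesically
convex set $C$ is well defined and $1$-Lipschitz. With $Y=P(X)$, it satisfies
$\langle\Log_YX,\Log_YZ\rangle_Y\le0$ for all $Z\in C$.
\end{itemize}
By (G1) and (G3), if $X\notin C$, then the whole geodesic ray from $P(X)$
through $X$ projects to $P(X)$.

For $A\succeq0$, let $C_A=\{Z\in\PD_n:Z\succeq A\}$. This set is geodesically
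convex by (G2); for singular $A$, add $\eta I$ to $A$ and to both endpoints and
let $\eta\to0$. Denote the Riemannian projection onto $C_A$ by $P_A$. The first
of two lemmas shows that rectification is a projection in this metric too.

\begin{lemma}\label{lem:proj}
We have $P_A(X)=X^{1/2}\sigma(X^{-1/2}AX^{-1/2})X^{1/2}$. In particular:
\begin{enumerate}
\item[(i)] if $G$ is invertible and $A=(G^\top G)^{-1}$, then
$\sigma(GXG^\top)=G\,P_A(X)\,G^\top$;
\item[(ii)] $P_{vv^\top}(X)-X$ is a multiple of $vv^\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
By congruence invariance, it suffices to prove the formula for $X=I$. If
$Z\succeq A$, the ordered eigenvalues satisfy $\lambda_i(Z)\ge\lambda_i(A)$.
Hence
\[
\dist(I,Z)^2\ge\sum_{\lambda_i(A)>1}\log^2\lambda_i(A)=\dist(I,\sigma(A))^2 .
\]
Since $\sigma(A)\in C_A$, this gives $P_A(I)=\sigma(A)$.

The formula yields $P_I=\sigma$ on $\PD_n$. Then (i) follows because
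$X\mapsto GXG^\top$ is an isometry taking $C_A$ to $C_I$. For (ii), note that
$\sigma(uu^\top)-I$ is a multiple of $uu^\top$, and take $u=X^{-1/2}v$.
\end{proof}

The second lemma is the main estimate. It bounds the mass that a sequence of
projections moves inside a ball by the boundary mass with which it is merged.
We write $\mathcal H^j$ for Hausdorff measure.

\begin{lemma}\label{lem:sweep}
There are $\rho_n>0$ and $\kappa\ge1$, depending only on $n$, with the following
property. Let $C_1,\dots,C_q$ be sets of the form $C_A$, with projections
$P_1,\dots,P_q$. Put $F=P_q\circ\dots\circ P_1$ and $C=C_1\cap\dots\cap C_q$. If
$h\ge0$ is a Borel function that is constant on the fibers of $F$, then
\begin{equation}\label{eq:sweep}
\int_{B_\rho\setminus C}h\dd\!\vol\le\kappa\rho\int_{S_\rho}h\dd\mathcal H^{N-1}
\qquad\text{for }0<\rho\le\rho_n .
\end{equation}
\end{lemma}

\begin{proof}
By congruence invariance, assume that the center is $I$. Write
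$F_\ell=P_\ell\circ\dots\circ P_1$ and $F_0=\mathrm{id}$. We interpolate the
layers in continuous time. For $t\in[\ell-1,\ell]$, let $\Phi_t(s)$ run at
constant speed along the geodesic segment $[F_{\ell-1}(s),F_\ell(s)]$. By (G2)
and (G3), each $\Phi_t$ is $1$-Lipschitz, and $(s,t)\mapsto\Phi_t(s)$ is
Lipschitz on $S_\rho\times[0,q]$. Partition $B_\rho\setminus C$ according to the
first projection that moves a point:
\[
D_\ell=(B_\rho\cap C_1\cap\dots\cap C_{\ell-1})\setminus C_\ell .
\]

\emph{Step 1: almost every $x\in D_\ell$ equals $\Phi_t(s)$ for some
$s\in S_\rho$ and $t\in[\ell-1,\ell]$.} The boundary of $C_A$ lies in the null
set $\{\det(Z-A)=0\}$. We may thus assume that $x$ is interior to
$C_1,\dots,C_{\ell-1}$.

For $j<\ell$, the segment $[y,P_j(y)]$ can contain $x$ only if $y=x$. Indeed, if
$y\notin C_j$, then the segment misses the interior of $C_j$, and if $y\in C_j$,
it is a single point. By backward induction, $\Phi_t(s)=x$ with $t\le\ell-1$
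forces $s=x$, which is impossible for $s\in S_\rho$. Hence
$F_{\ell-1}|_{S_\rho}$ is homotopic in $\PD_n\setminus\{x\}$ to the inclusion of
$S_\rho$. Since $x\in B_\rho$, it is not null-homotopic there.

Let $R$ be the closed geodesic ray starting at $x$ and pointing away from
$P_\ell(x)$. Under $\Log_x$, the set $\PD_n\setminus R$ becomes the complement of
a closed half-line in $\R^N$, which is contractible. Thus
$F_{\ell-1}(s)\in R$ for some $s\in S_\rho$. Then $F_\ell(s)=P_\ell(x)$, and $x$
lies on $[F_{\ell-1}(s),F_\ell(s)]$.

\emph{Step 2: reduction to a length bound.} For $s\in S_\rho$, let
\[
\Gamma_\ell(s)=[F_{\ell-1}(s),F_\ell(s)]\cap D_\ell,\qquad
\Gamma(s)=\bigcup_{\ell=1}^q\Gamma_\ell(s).
\]
The union is disjoint. If $x\in\Gamma_\ell(s)$, then $F_{\ell-1}(x)=x$ and
$F_\ell(x)=P_\ell(x)=F_\ell(s)$. Hence $h(x)=h(s)$. Since each $\Phi_t$ is
$1$-Lipschitz, the Jacobian of $(s,t)\mapsto\Phi_t(s)$ is at most the speed
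$|\partial_t\Phi_t(s)|$ almost everywhere. Apply the area formula
\cite[Section~3.2]{federer} on the set of $(s,t)\in S_\rho\times[\ell-1,\ell]$
with $\Phi_t(s)\in D_\ell$. Using Step~1 and summing over $\ell$, we obtain
\[
\int_{B_\rho\setminus C}h\dd\!\vol
\le\int_{S_\rho}h(s)\,\mathcal H^1(\Gamma(s))\dd\mathcal H^{N-1}(s).
\]
It remains to prove that $\mathcal H^1(\Gamma(s))\le\kappa\rho$.

\emph{Step 3: $\Gamma(s)$ is self-contracted.} Order $\Gamma(s)$ first by $\ell$
and then along each segment. Let $z\in\Gamma_\ell(s)$ and $j<\ell$, so that
$z\in C_j$. Every point $y$ of the $j$th segment satisfies $P_j(y)=F_j(s)$, and
hence $\dist(F_j(s),z)\le\dist(y,z)$. The convex function
$t\mapsto\dist(\Phi_t(s),z)$ on $[j-1,j]$ thus attains its minimum at $t=j$, so
it is nonincreasing. On the $\ell$th segment, it decreases until $z$ is reached.
Therefore $x\prec y\prec z$ in $\Gamma(s)$ implies $\dist(y,z)\le\dist(x,z)$. By
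(G1), we get $|\Log_xy-\Log_xz|_x\le|\Log_xz|_x$, and so
\begin{equation}\label{eq:acute}
\langle\Log_xy,\Log_xz\rangle_x\ge0\qquad\text{whenever }y,z\succ x .
\end{equation}

\emph{Step 4: the length bound.} We follow the cone argument for self-contracted
curves \cite{manselli,daniilidis}. Put $\eta=1/(2N+2)$. Near $I$, we have
$\Log_xy=y-x+O(|y-x|^2)$ uniformly, and the metric at $I$ is the Frobenius
metric. Choose $\rho_n$ so that, in $B_{\rho_n}$, Riemannian and Frobenius
distances agree within a factor $2$, and the cosines of corresponding angles
differ by at most $\eta$.

Fix $x\in\Gamma(s)$ that is not the last point, and let $U$ be the closure of
$\{(y-x)/|y-x|:y\succ x\}$. By \eqref{eq:acute}, $\langle u,u'\rangle\ge-\eta$
for all $u,u'\in U$. Let $b$ be the point of least norm in the convex hull of
$U$. By Carath\'eodory's theorem, $b=\sum_{i=0}^N\alpha_iu_i$ is a convex
combination of $N+1$ points of $U$. Therefore
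\[
|b|^2\ge\sum_i\alpha_i^2-\eta\ge\frac1{N+1}-\eta=\eta .
\]
Minimality gives $\langle u,b/|b|\rangle\ge|b|\ge\sqrt\eta$ for all $u\in U$.

Fix a finite $\frac12\sqrt\eta$-net $\Xi$ of the unit sphere of $\Sym_n$, and
assign to $x$ a point $\xi\in\Xi$ nearest to $b/|b|$. A last point is assigned
arbitrarily. Two points $x,y$ assigned to the same $\xi$ satisfy
\[
|x-y|\le\frac2{\sqrt\eta}\,|\langle x-y,\xi\rangle| .
\]
The Frobenius diameter of $B_\rho$ is at most $4\rho$. Each class is thus the
image of a subset of an interval of length $4\rho$ under a map that is
$4/\sqrt\eta$-Lipschitz for the Riemannian distance. We conclude that
$\mathcal H^1(\Gamma(s))\le16|\Xi|\rho/\sqrt\eta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Let $r_n=\rho_n/2$ and $r\le r_n$. As long as $W_1,\dots,W_\ell$ are invertible
$n\times n$ matrices, put $G_\ell=W_\ell\cdots W_1$ and
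$A_\ell=(G_\ell^\top G_\ell)^{-1}$, with $G_0=I$. For $\ell\le L$,
Lemma~\ref{lem:proj}(i) and induction give
\[
Z^\ell=G_\ell F_\ell(X)G_\ell^\top,\qquad
F_\ell=P_{A_\ell}\circ\dots\circ P_{A_1}.
\]
We distinguish two cases.
\begin{itemize}
\item All of $W_1,\dots,W_{L+1}$ are invertible $n\times n$ matrices. Let
$F=F_L$ and $C=\bigcap_{\ell\le L}C_{A_\ell}$. On $C$, we have
$f(X)=\mathcal R(\log(G_{L+1}XG_{L+1}^\top))$. Moreover, $\tau C\subset C$ for
$\tau\ge1$. Thus, for $X\in C$, the value $f(\tau X)$ is affine in
$\log\tau\ge0$.
\item Otherwise, let $W_{q+1}$ be the first exception. It has $n$ columns and at
most $n$ rows, so $W_{q+1}G_qv=0$ for some $v\ne0$. Scale $v$ so that
$C_{vv^\top}$ misses $B_r$. Let $F=P_{vv^\top}\circ F_q$ and
$C=C_{vv^\top}\cap\bigcap_{\ell\le q}C_{A_\ell}$. By Lemma~\ref{lem:proj}(ii),
replacing $F_q$ by $F$ does not change $W_{q+1}Z^qW_{q+1}^\top$. In this case
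$B_r\cap C$ is empty.
\end{itemize}
In both cases, $f$ is constant on the fibers of $F$, and
\begin{equation}\label{eq:three}
f(X)-2f(\tau X)+f(\tau^2X)=0\qquad\text{for }X\in B_r\cap C,\ \tau\ge1 .
\end{equation}
Apply \eqref{eq:sweep} to $h=\varphi\circ f$, with $\varphi\ge0$ Borel, and
average over $\rho\in[r,2r]$. This gives
\begin{equation}\label{eq:moved}
\int_{B_r\setminus C}\varphi(f)\dd\!\vol
\le2\kappa\int_{B_{2r}\setminus B_r}\varphi(f)\dd\!\vol .
\end{equation}

Take $\tau=e^{2r/\sqrt n}$. The isometry $X\mapsto\tau X$ moves every point by
$2r$, and its square moves every point by $4r$. Hence
\begin{equation}\label{eq:shift}
\tau B_r\subset B_{3r}\setminus B_r,\qquad
\tau^2B_r\subset B_{5r}\setminus B_{3r}.
\end{equation}
By \eqref{eq:three},
$\|f\|_{L^p(B_r\cap C)}\le3\|f\|_{L^p(B_{5r}\setminus B_r)}$. Together with
\eqref{eq:moved} for $\varphi=|\cdot|^p$, this proves \eqref{eq:obs} with
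$c_n=3+2\kappa$ for $p<\infty$. Letting $p\to\infty$ gives the remaining case.
Finally, if $f^*$ vanishes outside $B_r$, then
\[
\|f^*\|_{L^p}\le\|f^*-f\|_{L^p(B_r)}+c_n\|f-f^*\|_{L^p(B_{5r}\setminus B_r)},
\]
which implies \eqref{eq:floor}.
\end{proof}

\section{Application I: Minimum matrix size and approximation rates}
\label{sec:app1}
The two main theorems meet at size $n+1$ and determine the threshold for
universality.

\begin{theorem}\label{thm:size}
Let $K\subset\PD_n$ be compact and $1\le p<\infty$. Consider SPDNets of size $m$
and arbitrary depth.
\begin{enumerate}
\item[(i)] If $N_m\ge N+k+1$, they are dense in $C(K;\R^k)$.
\item[(ii)] If $m\ge n+1$ and $N_m\ge k+1$, they are dense in $L^p(K;\R^k)$.
\item[(iii)] If $K$ has nonempty interior, and $m\le n$ or $N_m<k$, they are
dense in neither space.
\end{enumerate}
In particular, if $K$ has nonempty interior, the minimum size is exactly $n+1$
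in $C(K;\R^k)$ for $k\le n$, and in $L^p(K;\R^k)$ for $k\le N+n$.
\end{theorem}

\begin{proof}
Extend the target to a cube in $\Sym_n$ containing $K$, by Tietze's theorem in
(i) and by zero in (ii). The hypothesis of (i) implies $m\ge n+1$. Now combine
Theorem~\ref{thm:sim} with (R1) or (R2), respectively.

For (iii) with $m\le n$, choose $r\le r_n$ and a ball $B_{5r}\subset K$, and
apply \eqref{eq:floor} to a nonzero continuous function supported in $B_r$. If
$N_m<k$, every network takes its values in an affine hyperplane of $\R^k$.
Choose a continuous target that takes $k+1$ affinely independent values on
$k+1$ disjoint balls. Every hyperplane is at least a fixed distance from one of
these values, so the error is bounded below.

The last statement follows from $N_{n+1}=N+n+1$.
\end{proof}

The range $k\le N+n$ includes maps from $\PD_n$ to $\Sym_n$. Because the depth
in Theorem~\ref{thm:sim} does not depend on the accuracy, rates transfer as well.

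\begin{corollary}
Let $K\subset\PD_n$ be compact and $N_m\ge2N+11$. There is $C=C(K,m)$ such that,
for every $1$-Lipschitz $f^*:K\to\R$ and every $L\ge1$, some SPDNet $f$ of size
$m$ and depth at most $L$ satisfies
\[
\sup_K|f-f^*|\le C\,L^{-4/(n(n+1))}.
\]
\end{corollary}

\begin{proof}
Extend $f^*$ to a $1$-Lipschitz function on a cube in $\Sym_n$. For $L\ge C_m$,
apply (R3) with depth $\lfloor L/C_m\rfloor$ and then Theorem~\ref{thm:sim},
noting that $2/N=4/(n(n+1))$. For $L<C_m$, use a constant function.
\end{proof}

\section{Application II: Classification of SPD matrices}\label{sec:app2}
SPDNets are mostly used as classifiers, which predict the index of the largest
output and break ties by the smallest index. The same threshold decides whether
they can reach the Bayes risk.

\begin{theorem}
For every Borel probability distribution on $\PD_n\times\{1,\dots,k\}$, the
infimum of the misclassification probability over SPDNets of size $n+1$ is the
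Bayes risk. In contrast, there is a two-class distribution with a bounded,
compactly supported input density and Bayes risk zero, for which the infimum
over SPDNets of size at most $n$ is positive.
\end{theorem}

\begin{proof}
Let $j^*:\PD_n\to\{1,\dots,k\}$ be a Bayes classifier. By Lusin's theorem, its
restriction to some compact set $K$ of probability at least $1-\varepsilon$ is
continuous. Theorem~\ref{thm:size}(i) gives a scalar SPDNet $g$ of size $n+1$
with $|g-j^*|<1/2$ on $K$. The outputs $jg-j^2/2$, for $j=1,\dots,k$, form an
SPDNet of the same size, and on $K$ the largest one has index $j^*$. Its excess
risk is at most $\varepsilon$.

For the second statement, let $r=r_n$ and $\tau=e^{2r/\sqrt n}$. Draw $X$ from
the normalized volume on $B_{5r}$. Assign class $2$ on $B_r\cup\tau^2B_r$ and
class $1$ elsewhere. A two-class network predicts class $2$ on $\{f>0\}$, where
$f$ is the scalar SPDNet given by the difference of its outputs. Suppose that
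the size is at most $n$. Let $e$ be the misclassified volume, and let $C$ be the
set from the proof of Theorem~\ref{thm:obstruction}.

By \eqref{eq:shift}, the annulus $B_{2r}\setminus B_r$ has class $1$. Hence
\eqref{eq:moved}, with $\varphi$ the indicator of $(0,\infty)$, gives
\[
\vol(B_r\setminus C)\le\vol(B_r\cap\{f\le0\})+2\kappa e\le(1+2\kappa)e .
\]
For $X\in B_r\cap C$, the points $X,\tau X,\tau^2X$ have classes $2,1,2$. By
\eqref{eq:three}, at least one of them is misclassified. They lie in three
disjoint isometric balls, so $\vol(B_r\cap C)\le e$. Thus
$e\ge\vol(B_r)/(2+2\kappa)$ for every such network.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We read SPDNet as a splitting scheme for a projected flow and determined when it
is universal. With one spare row and column, the data can be placed on the
boundary of the constraint, where the projected flow generates all rotations and
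the network can simulate an ordinary ReLU network. Without the spare row, the
layers act as nearest-point projections in a single fixed metric. They merge
interior data with surrounding data, which produces an error floor that no depth
removes.

These results concern expressivity only. Our construction works at small
amplitude and uses a large readout, the constant $C_m$ is not explicit, and we
make no claim about training. Several questions remain. For $k>N+n$,
Theorem~\ref{thm:size} gives the minimum size in $L^p$ exactly unless $k$ is a
triangular number, in which case two consecutive values remain possible. In the
uniform norm, we have not determined the minimum size for $k>n$. It would also
be useful to know which smooth spectral activations are universal at bounded
size, since both of our proofs use that ReEig is a projection.

\appendix
\section{Proof of Lemma~\ref{lem:lie}}\label{app:lie}
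\begin{proof}
Let $\mathcal G$ be the subgroup and $\mathfrak g$ its Lie algebra. Then
$\mathfrak g$ contains every $L_\Omega$ and is invariant under conjugation by
$\mathcal G$. Put $d=m-1$, and write the elements of $V$ as
\[
(a,S)=\begin{pmatrix}S&a\\a^\top&0\end{pmatrix},\qquad
\langle(a,S),(a',S')\rangle=2a^\top a'+\tr(SS'),
\]
with $a\in\R^d$ and $S\in\Sym_d$. For $x,y\in V$, let $x\wedge y$ be the map
$z\mapsto\langle y,z\rangle x-\langle x,z\rangle y$. Every skew-adjoint $A$
satisfies
\begin{equation}\label{eq:wedge}
[A,x\wedge y]=Ax\wedge y+x\wedge Ay .
\end{equation}

\noindent\textbf{1. Rotating the block $S$ alone.}
The choices
$\Omega=\bigl(\begin{smallmatrix}0&u\\-u^\top&0\end{smallmatrix}\bigr)$ and
$\Omega=\omega\oplus0$, with $u\in\R^d$ and $\omega$ skew-symmetric, give the
following elements of $\mathfrak g$:
\[
A_u(a,S)=(-Su,\ ua^\top+au^\top),\qquad
M_\omega(a,S)=(\omega a,\ [\omega,S]).
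\]
We compute
\[
A_uA_v(a,S)=\bigl(-(va^\top+av^\top)u,\ -uv^\top S-Svu^\top\bigr).
\]
With $\omega=uv^\top-vu^\top$, it follows that
$[A_u,A_v](a,S)=(\omega a,-[\omega,S])$. Hence $\mathfrak g$ contains the map
$\frac12(M_\omega-[A_u,A_v]):(a,S)\mapsto(0,[\omega,S])$. Such $\omega$ span all
skew-symmetric matrices, so $\mathcal G$ contains
\[
\Theta_Q(a,S)=(a,QSQ^\top)\qquad\text{for all }Q\in\SO(d).
\]
For $d=1$, this statement is trivially true.

\noindent\textbf{2. Averaging.}
Let $E=(0,I_d/\sqrt d)$ and $\hat u=(u,0)$. The Haar average of $QSQ^\top$ over
$\SO(d)$ is $(\tr S/d)I_d$. The average of $\Theta_QA_u\Theta_Q^{-1}$ is
therefore the map
\[
(a,S)\mapsto\Bigl(-\frac{\tr S}{d}\,u,\ \frac{2u^\top a}{d}\,I_d\Bigr),
\]
which equals $d^{-1/2}E\wedge\hat u$. Thus $E\wedge\hat u\in\mathfrak g$ for all
$u$.

\noindent\textbf{3. Generating all rotations.}
The element $A'_u=A_u-d^{-1/2}E\wedge\hat u$ of $\mathfrak g$ satisfies
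\[
A'_uE=0,\qquad
A'_u\hat v=\Bigl(0,\ uv^\top+vu^\top-\frac{2u^\top v}{d}I_d\Bigr).
\]
By \eqref{eq:wedge}, $[A'_u,E\wedge\hat v]=E\wedge A'_u\hat v$. The vectors
$\hat v$ and $A'_u\hat v$ span $E^\perp$, so $E\wedge x\in\mathfrak g$ for every
$x\perp E$. For $x,y\perp E$, formula \eqref{eq:wedge} also gives
$[E\wedge x,E\wedge y]=-x\wedge y$. These elements together span
$\mathfrak{so}(V)$. Hence $\mathfrak g=\mathfrak{so}(V)$ and
$\mathcal G=\SO(V)$.
\end{proof}

\end{document}
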